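\documentclass[letterpaper,12pt,reqno]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bb}[1]{\mathbb{#1}}

\title{Solomonoff Induction and the Learning Coefficient:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Solomonoff distribution $M$ gives a binary string the probability that a universal
machine, run on random bits, begins its output with that string. Troiani and Murfet showed
that $M$ dominates the evidence of every computable Bayesian model, and deduced from
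Watanabe's free energy theorem that, under its hypotheses, i.i.d.\ data satisfy
\[
-\log M(X^n)\ \le\ nL_n(w_0)+\lambda\log n-(m-1)\log\log n+O_{\bb P}(1).
\]
We give a short proof of both statements which does not use the free energy theorem. It
starts from the definition of the learning coefficient $\lambda$ and its multiplicity $m$ by
the leading pole of a zeta function. The classical interval algorithm samples the evidence
exactly, the Cauchy--Schwarz inequality bounds the evidence below by a prior volume, and one
Fourier integral bounds that volume below in terms of the pole. The remainder is at most a
constant plus a multiple of the square root of Pearson's chi-squared statistic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Solomonoff's theory of induction \cite{Solomonoff1964,HQC2024} predicts with a single
distribution $M$, the law of the output of a universal monotone Turing machine whose input
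is a sequence of fair coin tosses. A string $z$ counts as simple when its code length
$-\log M(z)$ is small.

Bayesian statistics has a code length of its own. Given a model $p(\cdot\mid w)$ and a prior
$\phi$ on a parameter space $W$, the \emph{evidence} for the data $z=z_1\cdots z_n$ is
\[
Z_n=Z(z):=\int_W\prod_{i=1}^n p(z_i\mid w)\,d\phi(w)=\int_W e^{-nL_n(w)}\,d\phi(w),
\]
where $L_n$ is the empirical loss, and the code length is the \emph{free energy}
$-\log Z_n$. Singular Learning Theory \cite{Watanabe2009,Watanabe2018} relates its growth to
the zeta function
\[
\zeta(v):=\int_W K(w)^v\,d\phi(w),
\]
where $K(w)$ is the excess population loss of $w$ over an optimal parameter $w_0$. By
definition, the rightmost pole of the meromorphic continuation of $\zeta$ lies at $-\lambda$
and has order $m$. These numbers are the \emph{learning coefficient} and its
\emph{multiplicity}.

Troiani and Murfet \cite[Thm.~2.17]{TM2026} connected the two code lengths. For every
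computable Bayesian model they build one machine whose output probabilities are within a
factor $e^{\pi^2/6}$ of the evidence, and conclude that
\begin{equation}
\label{eq:first}
-\log M(z)\ \le\ -\log Z_n+O(1).
\end{equation}
For i.i.d.\ data $X^n=X_1\cdots X_n$ satisfying the hypotheses of Watanabe's free energy
theorem, they then invoke that theorem to obtain
\begin{equation}
\label{eq:second}
-\log M(X^n)\ \le\ nL_n(w_0)+\lambda\log n-(m-1)\log\log n+O_{\bb P}(1).
\end{equation}

Our aim is to prove these results briefly and in full. For \eqref{eq:first} a short route
was already indicated by Hutter \cite{Hutter2007}: the evidence is a computable measure, and
such measures can be sampled \cite{ZL1970}. We write this out. Nearly all the work in a
complete proof then lies in the passage from \eqref{eq:first} to \eqref{eq:second}. The free
energy theorem is proved by passing to charts in which $K$ is a monomial, factoring the log
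likelihood ratio in each chart, controlling the resulting empirical process, and expanding a
density of states. We show that \eqref{eq:second} follows from the definition of
$(\lambda,m)$ without any of these steps. The existence of the continuation and of its pole,
without which \eqref{eq:second} cannot be stated, is the only thing we take from that theory.

The proof is the chain
\begin{align*}
2^{\ell(\langle S_{\mathfrak m}\rangle)}M(z)\ \ge\ P_{S_{\mathfrak m}}(z)
&\ =\ Z(z)
&&\text{(Lemma~\ref{lem:sampler})}\\
&\ \ge\ e^{-nL_n(w_0)-1-\sqrt{c_0}\,\chi(z)}\,\phi(K\le 1/n)
&&\text{(Lemma~\ref{lem:evidence})}\\
&\ \ge\ e^{-nL_n(w_0)-1-\sqrt{c_0}\,\chi(z)}\,c\,n^{-\lambda}(\log n)^{m-1}
&&\text{(Lemma~\ref{lem:volume})}.
\end{align*}
Here $S_{\mathfrak m}$ is a machine depending only on the model, $P_{S_{\mathfrak m}}$ is
the law of its output, $c_0$ and $c$ are positive constants, and $\chi^2$ is Pearson's
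statistic, whose mean is bounded in $n$. Taking logarithms gives the main result
(Theorem~\ref{thm:main}).

Appendices~\ref{sec:solomonoff} and~\ref{sec:slt} contain the standard definitions. Earlier
work, including the origin of each technique used, is described in
Remarks~\ref{rem:sampling}--\ref{rem:tauberian}.

\section{From code length to the learning coefficient: an exact sampler and a single pole}
\label{sec:main}

Let $\bb B=\{0,1\}$ and fix $b\ge1$. Observations are blocks $s\in\bb B^b$, and a word
$z=z_1\cdots z_n\in(\bb B^b)^n$ is also read as a string of $nb$ bits. We write
$p(z\mid w):=\prod_i p(z_i\mid w)$. Logarithms are natural.

\subsection{Computable models and their sampler}

We use the models of \cite[Def.~2.1]{TM2026}. As in that paper, a rational affine change of
coordinates takes the box containing the parameters to the unit cube.

\begin{definition}
\label{def:model}
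A \emph{computable Bayesian model} consists of distributions $p(\cdot\mid w)$ on $\bb B^b$
for $w\in[0,1]^d$, a compact set $W\subseteq[0,1]^d$, and a probability measure $\phi$ on $W$
having a density, such that:
\begin{enumerate}
\item[(1)] each function $w\mapsto p(s\mid w)$ is $L_0$-Lipschitz, for a computable $L_0>0$;
\item[(2)] all the values $p(s\mid w)$ are at least some computable $\eta>0$;
\item[(3)] the masses $\phi(D_{j,\alpha})$ of the cells
\[
D_{j,\alpha}:=W\cap 2^{-j}\bigl(\alpha+[0,1]^d\bigr),
\qquad j\in\bb N,\quad \alpha\in\{0,\dots,2^j-1\}^d,
\]
can be computed from $(j,\alpha)$ to any requested accuracy;
\item[(4)] for rational $w$, the value $p(s\mid w)$ can be computed from $(w,s)$ to any
requested accuracy.
\end{enumerate}
A \emph{description} $\mathfrak m$ of the model lists $b$, $d$, programs for (3) and (4), and
a rational number $\widehat G\ge L_0\sqrt d$.
\end{definition}

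Every model description in the sense of \cite[Def.~2.3]{TM2026} supplies these data.

\begin{lemma}
\label{lem:sampler}
From $\mathfrak m$ one can effectively construct a monotone Turing machine $S_{\mathfrak m}$
such that $P_{S_{\mathfrak m}}(z)=Z(z)$ for all $n\ge1$ and all $z\in(\bb B^b)^n$.
\end{lemma}

\begin{proof}
The function $p(z\mid\cdot)$ is $nL_0$-Lipschitz, since its $n$ factors are $L_0$-Lipschitz
with values in $[0,1]$. The cells of level $j$ cover $W$ and overlap in $\phi$-null sets, so
\[
\Bigl|Z(z)-\sum_\alpha p(z\mid 2^{-j}\alpha)\,\phi(D_{j,\alpha})\Bigr|
\ \le\ n\widehat G\,2^{-j}.
\]
Hence $Z(z)$ can be computed from $z$ to any accuracy.

The empty word has evidence $1$, and $\sum_s Z(zs)=Z(z)$. We may therefore assign $(0,1)$ to
the empty word and recursively cut the interval $I_z$ assigned to $z$ into consecutive open
intervals $I_{zs}$ of lengths $Z(zs)$, in lexicographic order of $s\in\bb B^b$. The endpoints
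are finite sums of values of $Z$, so they too can be computed.

Regard the input $\omega$ as the number $u=\sum_{k\ge1}\omega_k2^{-k}$, which is uniform on
$[0,1]$. Having written $z$, the machine does the following for $k=1,2,\dots$. It
approximates $u$ and the endpoints of all the $I_{zs}$ by rationals to within $2^{-k}$. If
these approximations certify that $u\in I_{zs}$ for some $s$, it writes $s$ and starts again
with $zs$. The intervals are open, so a true membership is eventually certified. As the
$I_{zs}$ are disjoint subsets of $I_z$, induction on $n\ge1$ shows that the output begins
with $z$ if and only if $u\in I_z$. This event has probability $Z(z)$.
\end{proof}

\begin{example}
Let $b=1$, let $\phi$ be uniform on $[0,1]^2$, and let $p(1\mid w)=(2+w_1w_2)/4$. Then
$Z(0)=\frac7{16}$ and $Z(00)=\frac7{36}$, so $I_{01}=(\frac7{36},\frac7{16})$. A tape
beginning with $010$ has $u\in[\frac14,\frac38]$, and its output begins with $01$.
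\end{example}

\subsection{Bounding the evidence from below}

Fix a true distribution $q$ on $\bb B^b$. We use the log likelihood ratio $f_0$, its mean
$K$, and the variance and pole hypotheses (V) and (P), all set out in
Appendix~\ref{sec:slt}. From now on, sums over $s$ run over the support of $q$. For a word
$z$ of $n$ blocks from this support, let $N_s$ be the number of blocks equal to $s$, and put
\[
\chi(z):=\Bigl(\sum_s\frac{(N_s-nq(s))^2}{nq(s)}\Bigr)^{1/2}.
\]

\begin{lemma}
\label{lem:evidence}
Under \textup{(V)}, every such word satisfies
\[
Z(z)\ \ge\ e^{-nL_n(w_0)-1-\sqrt{c_0}\,\chi(z)}\,\phi(K\le1/n).
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and the inequality $\sum_s q(s)f_0(s,w)^2\le c_0K(w)$ of (V),
\begin{align*}
nL_n(w)-nL_n(w_0)
&=nK(w)+\sum_s\bigl(N_s-nq(s)\bigr)f_0(s,w)\\
&\le nK(w)+\chi(z)\sqrt{c_0\,nK(w)}.
\end{align*}
On $\{K\le1/n\}$ this is at most $1+\sqrt{c_0}\,\chi(z)$. Integrate $e^{-nL_n}$ over that set.
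\end{proof}

It remains to bound the volume $\phi(K\le 1/n)$. We test the law of $-\log K$ against a
function which lies below the indicator of an interval and has only low frequencies. The
first property makes the result a lower bound for the volume. The second makes it depend
only on the values of $\zeta$ near the pole.

\begin{lemma}
\label{lem:volume}
Under \textup{(P)}, there is $c>0$ such that
\[
\phi(K\le1/n)\ \ge\ c\,n^{-\lambda}(\log n)^{m-1}\qquad\text{for all }n\ge2.
\]
\end{lemma}

\begin{proof}
All integrals against $\phi$ are over $\{K>0\}$, where we put $\tau:=-\log K$. Since $K$ is
bounded, $\tau$ is bounded below.

\emph{The pole.} By (P), the Taylor series of $\zeta$ at $1$ converges in the open disc of
radius $1+\lambda$. So for $0<x<1+\lambda$,
\[
\zeta(1-x)=\sum_{k\ge0}\int\frac{(x\tau)^k}{k!}\,e^{-\tau}\,d\phi=\int e^{-(1-x)\tau}\,d\phi,
\]
by monotone convergence on $\{\tau\ge0\}$ and uniform convergence on $\{\tau<0\}$. Thus
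$\int e^{-v\tau}d\phi$ converges absolutely for $\Re v>-\lambda$, and being holomorphic it
equals $\zeta(v)$ there. Since $\int_0^\infty t^ke^{-vt}dt=k!\,v^{-k-1}$, the principal part
of $\zeta(v-\lambda)$ at $v=0$ is the Laplace transform of a polynomial $Q$ of degree $m-1$.
Hence
\begin{equation}
\label{eq:pole}
\int e^{(\lambda-v)\tau}\,d\phi=\int_0^\infty e^{-vt}Q(t)\,dt+r(v)\qquad(\Re v>0),
\end{equation}
where $r$ extends holomorphically to some disc $|v|<2\delta$. The left side is positive for
real $v>0$, so $Q$ is real and its leading coefficient $a$ is positive.

\emph{The test function.} Write $\widehat g(x):=\int g(y)e^{ixy}dy$. Take a smooth, real,
even function $\psi\ne0$ supported in $[-\delta/2,\delta/2]$, so that $\widehat\psi$ is real
and rapidly decreasing, and put
\[
h(x):=(A^2-x^2)\,\widehat\psi(x)^2.
\]
Choose $A>0$ so large that $\int h>0$, and then scale $\psi$ so that $h\le1$. We have
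$h\le\mathbf 1_{[-A,A]}$. Also $h=\widehat H$, where $H:=A^2\,\psi*\psi+(\psi*\psi)''$ is
smooth and supported in $[-\delta,\delta]$.

\emph{The estimate.} Let $\theta:=A+\log n$ and $0<\sigma<\delta$. Put $v=\sigma+iy$ in
\eqref{eq:pole}, multiply by $H(y)e^{i\theta y}$, and integrate over $y$. By Fubini's theorem,
\[
\int e^{(\lambda-\sigma)\tau}h(\theta-\tau)\,d\phi
=\int_0^\infty e^{-\sigma t}Q(t)h(\theta-t)\,dt
+\int_{-\delta}^{\delta} r(\sigma+iy)H(y)e^{i\theta y}\,dy.
\]
The integrand on the left can be positive only where $\log n\le\tau\le\log n+2A$. There
$K\le1/n$, and the integrand is at most $e^{2A\lambda}n^\lambda$. Using this bound on the
left and letting $\sigma\downarrow0$ on the right, by dominated convergence, we obtain
\[
e^{2A\lambda}n^\lambda\,\phi(K\le1/n)
\ \ge\ \int_{-\infty}^{\theta}Q(\theta-x)h(x)\,dx
+\int_{-\delta}^{\delta} r(iy)H(y)e^{i\theta y}\,dy.
\]
Let $n\to\infty$. The second integral tends to $0$ by the Riemann--Lebesgue lemma. The first,
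divided by $\theta^{m-1}$, tends to $a\int h>0$, because for $\theta\ge1$ the integrand is
then dominated by a constant multiple of $(1+|x|)^{m-1}|h(x)|$. This proves the claim for
large $n$. In particular the non-increasing sequence $\phi(K\le1/n)$ never vanishes, so
decreasing $c$ covers the remaining $n$.
\end{proof}

\subsection{The code length bound}

\begin{theorem}
\label{thm:main}
Let $\mathfrak m$ describe a computable Bayesian model. For all $n\ge1$ and
$z\in(\bb B^b)^n$,
\[
M(z)\ \ge\ 2^{-\ell(\langle S_{\mathfrak m}\rangle)}Z_n,
\]
so that $-\log M(z)\le-\log Z_n+O(1)$ with a constant depending on neither $n$ nor $z$.

Suppose also that $q$ satisfies \textup{(V)} and \textup{(P)}, as it does under the hypotheses
of Watanabe's theorem \textup{(Remark~\ref{rem:hypotheses})}. Then there is a constant $C$
such that, for every word $z$ of $n\ge2$ blocks from the support of $q$,
\begin{equation}
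\label{eq:pathwise}
-\log M(z)\ \le\ nL_n(w_0)+\lambda\log n-(m-1)\log\log n+C+\sqrt{c_0}\,\chi(z).
\end{equation}
In particular, if $X_1,X_2,\dots$ are i.i.d.\ with law $q$, then
\[
-\log M(X^n)\ \le\ nL_n(w_0)+\lambda\log n-(m-1)\log\log n+O_{\bb P}(1).
\]
\end{theorem}

\begin{proof}
With probability $2^{-\ell(\langle S_{\mathfrak m}\rangle)}$ the input of the universal machine
begins with $\langle S_{\mathfrak m}\rangle$, and its output is then that of $S_{\mathfrak m}$
on the remaining bits. So the first inequality follows from Lemma~\ref{lem:sampler}.
Lemmas~\ref{lem:evidence} and~\ref{lem:volume} now give \eqref{eq:pathwise} with
$C=\ell(\langle S_{\mathfrak m}\rangle)\log2+1-\log c$. For i.i.d.\ data each $N_s$ is
binomial with variance $nq(s)(1-q(s))$, whence
\[
\bb E\,\chi(X^n)^2=\sum_s\bigl(1-q(s)\bigr)<2^b.
\]
By Markov's inequality, $\chi(X^n)=O_{\bb P}(1)$.
\end{proof}

\begin{remark}
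\label{rem:comparison}
Theorem~\ref{thm:main} gives each assertion of \cite[Thm.~2.17]{TM2026}, with
$S_{\mathfrak m}$ in place of the machine built there and without the factor $e^{-\pi^2/6}$.
The two-sided comparison of \cite[Thm.~2.15]{TM2026} becomes the equality of
Lemma~\ref{lem:sampler}. Both machines come from the model description by a fixed procedure,
and neither is given $n$ or the data. For $S_{\mathfrak m}$, the two-sided expansion in
\cite[Cor.~2.16]{TM2026} is Watanabe's theorem itself. Its other half, the upper bound on
$Z_n$, plays no part in the main theorem and is not reproved here.
\end{remark}

\begin{remark}
\label{rem:sampling}
We claim no novelty for Lemma~\ref{lem:sampler}. Hutter \cite{Hutter2007} observed that
mixtures over continuous classes are typically computable, so that bounds for them pass to
$M$. A general computability statement for such mixtures is
\cite[Prop.~5.1]{FreerRoy2012}. The sampling of computable measures goes back to Zvonkin and
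Levin \cite{ZL1970}, and the procedure above is the interval algorithm of Han and Hoshi
\cite{HanHoshi1997}. In \cite{TM2026} that algorithm underlies two subroutines, one refining
a random parameter cell on a schedule and one emitting data. Applying it once, to the
evidence, removes the random cells, the schedule and the accumulated error.
\end{remark}

\begin{remark}
\label{rem:evidence}
Restricting the evidence to a Kullback--Leibler neighbourhood is a standard device, as in
\cite[Lem.~8.1]{GGV2000}. The inequality in the proof of Lemma~\ref{lem:evidence} takes the
place, on a finite alphabet, of Watanabe's standard form of the log likelihood ratio
\cite[Ch.~6]{Watanabe2009}, with the single number $\chi$ standing in for an empirical
process.

The closest argument in the singular setting is that of Urdshals et al.\
\cite{Urdshals2025}. They reduce the redundancy of a two-part code, for a realizable source
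on a finite alphabet, to the volume of a sublevel set at scale $1/n$. They then quote the
asymptotics of that volume, which are derived from a resolution of singularities. Wang and
Yang \cite{WangYang2026} reduce PAC-Bayes bounds to a deterministic integral and apply
Singular Learning Theory to it. Bhattacharya, Pati and Plummer \cite{BPP2020} replace the
density of states by probabilistic arguments, working in monomial coordinates.
Lemma~\ref{lem:volume} is what allows us to do without both the quoted asymptotics and the
coordinates.
\end{remark}

\begin{remark}
\label{rem:tauberian}
Lemma~\ref{lem:volume} is a one-sided Tauberian theorem of Wiener--Ikehara type, and its
ingredients are classical. The Taylor series argument is Landau's; see
\cite[Ch.~II]{Widder1941}. Poles of higher order were treated by Delange \cite{Delange1954}.
Graham and Vaaler \cite{GrahamVaaler1981} used band-limited minorants to get bounds from a
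bounded segment of the boundary line, and \cite{TranoyVindas2026} is a recent result under
hypotheses on such a segment. Functions of the form $(A^2-x^2)\widehat\psi(x)^2$ are familiar
from sphere packing bounds \cite{CohnElkies2003} and from Ingham-type inequalities
\cite{KomornikLoreti2005}. Chambert-Loir and Tschinkel \cite[App.~A]{CLT2010} obtain volume
asymptotics from zeta functions by a Tauberian theorem which uses estimates in vertical
strips. The proof here is short because \eqref{eq:second} needs only a lower bound with an
unspecified constant. For that, one test function and an arbitrarily small disc about the
pole suffice.
\end{remark}

\appendix

\section{Monotone machines and the Solomonoff distribution}
\label{sec:solomonoff}

Our conventions are those of \cite{HQC2024,TM2026}.

\begin{definition}
A \emph{monotone Turing machine} $T$ has work tapes, a binary input tape which it reads from
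left to right, and a binary output tape to which it can only append. Its output on the input
$\omega\in\bb B^{\bb N}$ is a finite or infinite string $T(\omega)$. For a finite string $y$,
we write $P_T(y)$ for the probability that $T(\omega)$ begins with $y$ when the bits of
$\omega$ are independent and uniform.
\end{definition}

\begin{definition}
Fix a prefix-free binary encoding $T\mapsto\langle T\rangle$ of these machines, and write
$\ell$ for the length of a string. Fix a \emph{universal} machine $\mathcal U$, meaning that
$\mathcal U(\langle T\rangle\omega)=T(\omega)$ for all $T$ and $\omega$. The
\emph{Solomonoff distribution} is $M:=P_{\mathcal U}$. Equivalently, $M(y)$ is the sum of
$2^{-\ell(x)}$ over the minimal inputs $x$ on which $\mathcal U$ writes a string beginning
with $y$.
\end{definition}

\section{Definitions from singular learning theory}
\label{sec:slt}

Fix a computable Bayesian model and a distribution $q$ on $\bb B^b$. The distribution $q$
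need not be computable or belong to the model.

\begin{definition}
The \emph{population loss}, and the \emph{empirical loss} of a word $z_1\cdots z_n$, are
\[
L(w):=-\sum_s q(s)\log p(s\mid w),
\qquad
L_n(w):=-\frac1n\sum_{i=1}^n\log p(z_i\mid w).
\]
Conditions (1) and (2) of Definition~\ref{def:model} make $L$ continuous, so it has a
minimiser $w_0$ in $W$. For $w\in W$ put
\[
f_0(s,w):=\log\frac{p(s\mid w_0)}{p(s\mid w)},
\qquad
K(w):=L(w)-L(w_0)=\sum_s q(s)f_0(s,w).
\]
The function $K$ is non-negative and bounded, so $\zeta(v):=\int_{\{K>0\}}K^v\,d\phi$ is
holomorphic for $\Re v>0$, where it may be differentiated under the integral sign.
\end{definition}

\begin{definition}
\label{def:hypotheses}
We use two hypotheses.
\begin{itemize}
\item[(V)] \emph{Relatively finite variance.} There is $c_0>0$ such that
$\sum_s q(s)f_0(s,w)^2\le c_0K(w)$ for all $w\in W$.
\item[(P)] \emph{The learning coefficient is defined.} The function $\zeta$ continues
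meromorphically to $\bb C$, with a pole of order $m\ge1$ at a point $-\lambda<0$ and no pole
of larger real part.
\end{itemize}
\end{definition}

\begin{remark}
\label{rem:hypotheses}
Watanabe's theorem, in the form \cite[Thm.~B.12]{TM2026}, assumes (V), two ``fundamental
conditions'' of analyticity, and a non-degeneracy condition ensuring that $\zeta$ has a pole.
In that setting (P) is the definition of the numbers $\lambda$ and $m$ appearing in the
statement \cite[Def.~B.6]{TM2026}. That the definition makes sense for analytic models is a
classical consequence of resolution of singularities; see \cite{Atiyah1970} and
\cite[Ch.~6]{Watanabe2009}. We make no further use of analyticity.
\end{remark}

\end{document}
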